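\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}

\newcommand{\CH}{\mathcal H}
\newcommand{\CX}{\mathcal X}
\newcommand{\CY}{\mathcal Y}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\key}{key}
\DeclareMathOperator{\est}{est}
\DeclareMathOperator{\poly}{poly}

\title{Explicit Regularizers and the Complexity of Multiclass Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiclass problems can be learned optimally by regularizers computed from unlabeled data, but the known regularizers are extracted from exponentially large one-inclusion graphs. We study how much computation a good regularizer needs when the number of labels $K$ is exponentially large.

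We first show that nearly optimal multiclass learning reduces to $\NP$. For every $\gamma>0$, a single polynomial-time algorithm with an $\NP$ oracle learns every class of Natarajan dimension $d$, given as a circuit, from $\widetilde O((d\log\log K)^{1+\gamma}/\epsilon)$ examples. The same holds in the agnostic case with $\epsilon^2$ in place of $\epsilon$. The dependence on $K$ is exponentially better than that of empirical risk minimization.

We then show that no fixed nesting of sums, minima or other aggregates over version spaces gives a universal regularizer. Roughly, $R$ levels of nesting and $dm$ examples suffice for all classes of DS dimension $d$ exactly when $\binom{m+R}{R}\ge\log K$. An explicit \emph{runoff regularizer} attains this bound. The lower bound extends to arbitrary adaptive algorithms that access the class through counting and sampling oracles of depth $R$.
\end{abstract}

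\section{Introduction}

Empirical risk minimization (ERM) owes its place in binary classification to three facts. It is nearly optimal, one formula describes it for every class, and for a class given by a circuit it is a search problem in $\NP$. In multiclass classification the first fact is lost. With $K$ labels, ERM and all other proper learners can need a factor $\Omega(\log K)$ more data than the best learner \citep{DS14}. The loss is serious when labels are strings, such as sentences or programs, since $\log K$ is then the length of the output.

\citet{ADDST24} recovered optimality through regularization. They showed that it suffices to rank the hypotheses using the unlabeled training and test points, and then to predict with the best hypothesis that fits the labels. Their regularizers give up the other two facts, however. They come from peeling the \emph{one-inclusion graph} or from solving a maximum entropy program over its orientations, and this graph can have $K^d$ vertices for a class of dimension $d$. The authors leave open the design of efficient learners that are optimal or nearly so. As sample-efficient learning is $\NP$-hard already for two labels, the question takes the following form.

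\begin{quote}
\emph{Is nearly optimal multiclass learning any harder than ERM, either to compute or to write down?}
\end{quote}

\paragraph{Contributions.}
Our first answer is that it needs no more than $\NP$ to compute. We give a learner that runs in polynomial time with an $\NP$ oracle, even for exponentially many labels. On every class of Natarajan dimension $d$, its sample complexity is within a factor $d^{\gamma}(\log\log K)^{1+\gamma}$ of optimal, up to logarithmic terms, in both the realizable and agnostic cases (Theorems~\ref{thm:np} and~\ref{thm:pac}). The oracle can be removed if and only if $\NP=\RP$.

Our second answer is that it is harder to write down. We measure a regularizer by its \emph{depth}, the number of times that it nests an aggregation over version spaces. Theorems~\ref{thm:lower} and~\ref{thm:runoff} give nearly matching bounds on the number of examples needed for constant error at each depth, in the worst case over classes of DS dimension $d$.
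\begin{center}
\begin{tabular}{ll}
Depth & Examples \\ \hline
a constant $R$ & $d\,(\log K)^{1/R-o(1)}$ \\
$\Theta(\log\log K)$ & $\Theta(d\log\log K)$ \\
$(\log K)^{\alpha}$, for fixed $0<\alpha<1$ & $\Theta(d/\alpha)$
\end{tabular}
\end{center}
In particular, one class of DS dimension 1 defeats every regularizer of bounded depth. The lower bounds persist for algorithms that combine many such regularizers adaptively, for instance by boosting or voting (Theorem~\ref{thm:oracle}).

\paragraph{Techniques and connections.}
Both of our learners eliminate rare labels in rounds. If the target has a rare label, then conditioning on it shrinks the version space sharply. If it has none, then we may discard all hypotheses that do, and a Sauer-type lemma shows that few remain. Conditioning costs examples and discarding costs depth, so the trade-off obeys Pascal's rule. For the $\NP$ learner, we replace ``frequent'' by ``present in a hashed subsample,'' which turns the whole recursion into one existential statement. The lower bounds come from a padding operation that hides one level of depth and keeps the DS dimension at 1.

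\subsection{Related Work}

\citet{BCDMY22} proved that the DS dimension of \citet{DS14} characterizes multiclass learnability. \citet{Pab26} determined the optimal sample complexity, using results of \citet{HMMS26} and \citet{ACSZ23}. These learners all orient one-inclusion graphs. ERM needs $\widetilde O(d\log K/\epsilon)$ examples at Natarajan dimension $d$ \citep{BCHL95,DSBS15}. \citet{JAD25} and \citet{Hou26} show that regularizers fail if they see only the test point. Their bounds restrict what a regularizer knows, whereas ours restrict what it computes.

\citet{DG24} give oracle-efficient multiclass learners whose cost is polynomial in $K$, and show that the DS dimension alone does not bound the number of ERM calls needed. Our running times are polynomial in $\log K$, and Theorem~\ref{thm:oracle} gives quantitative lower bounds for a hierarchy of stronger oracles. \citet{BKST25} tie sample-optimal binary learning to the question of whether $\NP=\RP$.

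Several of our ingredients are borrowed. Conditioning on rare patterns is used in the teaching bounds of \citet{MSWY15}, which are doubly logarithmic in the size of a binary class. A related doubly logarithmic bound for simplicial complexes is due to \citet{CKV19}. Reducing the label set to short lists is central to \citet{BCDMY22}, who also use trees as examples of DS dimension 1. Our error analysis is the leave-one-out argument for stable compression \citep{BHMZ20}. Depth is a form of color refinement \citep{IL90}.

\section{Preliminaries}

\subsection{Notation}

Logarithms are in base 2, $[n]=\{1,\dots,n\}$, and $[P]$ is the indicator of a statement $P$. For $g\in\CY^n$ and $T\subseteq[n]$, we write $g_T$ for the restriction of $g$ to $T$. For $V\subseteq\CY^n$, let $V|_T=\{g_T:g\in V\}$. The \textbf{version space} of a partial labeling $\sigma\in\CY^T$ is
\[ V[\sigma]=\{g\in V: g_T=\sigma\}. \]
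Two vectors are \textbf{$i$-neighbors} if they differ exactly in coordinate $i$.

\subsection{Learning Theory}

Let $\CH\subseteq\CY^\CX$ be a class and $K=|\CY|$. For $S=(x_1,\dots,x_n)$, let $\CH|_S\subseteq\CY^n$ be the set of labelings of $S$ by $\CH$. A finite nonempty $P\subseteq\CY^k$ is a \textbf{pseudo-cube} if each of its elements has an $i$-neighbor in $P$ for every $i\in[k]$. The \textbf{DS dimension} of $\CH$ is the largest $k$ such that $\CH|_S$ contains a pseudo-cube for some $S\in\CX^k$. The \textbf{Natarajan dimension} is defined likewise with products of $k$ two-element sets, so it is at most the DS dimension.

\begin{lemma}\label{lem:sauer}
Let $V\subseteq\CY^n$ be finite and $d\ge1$.
\begin{enumerate}
\item[(a)] If $V$ has Natarajan dimension at most $d$ and uses at most $k$ labels in each coordinate, then $|V|\le n^dk^{2d}$.
\item[(b)] If $V$ has DS dimension at most $d\le n$, then $|V|\le\sum_{|T|=d}\big|V|_T\big|$.
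\end{enumerate}
\end{lemma}

Part (a) is due to \citet{Nat89}; see \citet[Lemma 29.4]{SB14}. Part (b) follows by counting dimensions from the spanning lemma of \citet{HMMS26}, also stated by \citet{Pab26}: every real function on $V$ is a sum of functions that each depend on at most $d$ coordinates.

In the \textbf{transductive} model, an adversary picks $S\in\CX^n$ and $h\in\CH|_S$. The learner receives $S$, a uniformly random index $i$, and the labels $h_{-i}=h_{[n]\setminus\{i\}}$. Its \textbf{transductive error} is the probability that it fails to predict $h_i$.

\begin{definition}
A \textbf{regularizer} assigns to each $S\in\CX^n$ and $i\in[n]$ a function $\psi:V\to\mathbb R_{\ge0}$, where $V=\CH|_S$. A learner is \textbf{induced} by it if it predicts $g_i$ for some $g$ that minimizes $\psi$ over $V[h_{-i}]$.
\end{definition}

These are the local unsupervised regularizers of \citet{ADDST24}, used to break ties among consistent hypotheses. Once $\psi$ is scaled below $1/n$, the rule is the same as minimizing empirical risk plus $\psi$.

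\section{Version Spaces and the Depth of a Regularizer}

Most general learning rules interact with a class by aggregating over version spaces. They count the consistent hypotheses, average a score over them, or minimize one. The score may itself be defined by such aggregates. The following definition records everything that $r$ nested steps of this kind can find out about a hypothesis.

\begin{definition}
Let $V\subseteq\CY^n$ be finite. The \textbf{profiles} of $g\in V$ are defined by letting $\chi_0$ be constant and
\[ \chi_{r+1}(g)=\Big(\text{the multiset of }\chi_r(g')\text{ over }g'\in V[g_T]\Big)_{T\subseteq[n]}. \]
A function on $V$ has \textbf{depth} $R$ if it depends on $g$ only through $\chi_R(g)$. A regularizer has depth $R$ if each of its functions $\psi$ does.
\end{definition}

Taking $T=[n]$ shows that $\chi_{r+1}$ determines $\chi_r$. The map from profiles to scores is unrestricted and may depend on the class, the sample and the test point. Any function of the sizes of the version spaces containing $g$ has depth 1. If a prior has depth $r$, then the posterior probability of $g_i$ given any other labels of $g$ has depth $r+1$. Both constructions of \citet{ADDST24} can be pursued by iterating such steps. One parallel round of peeling adds 1 to the depth, as does one gradient step on the dual of the maximum entropy program.

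To cover learners that combine regularizers adaptively, we also consider oracle access to an unknown class.

\begin{definition}
A query to the \textbf{depth-$R$ oracle} for $\CH$ consists of a sequence $S$, a labeling $\sigma$ of part of $S$, and a nonnegative function $w$ on profiles. Give each $g\in(\CH|_S)[\sigma]$ the weight $w(\chi_{R-1}(g))$, with profiles computed in $\CH|_S$. The oracle returns the total weight and, if this is positive, a random $g$ drawn in proportion to its weight.
\end{definition}

The depth-1 oracle counts the consistent hypotheses exactly and returns a uniformly random one.

\section{Structural Risk Minimization}

We first show what bounded depth cannot achieve. We then give an explicit regularizer that meets this limit, and finally implement a variant of it with an $\NP$ oracle. The whole section concerns the realizable case.

\subsection{Impossibility Results}

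\begin{theorem}\label{thm:lower}
Let $d,m,R\ge1$ and $\log K\ge 12\log(m+1)\binom{m+R}{R}$. There are a class $\CH$ of DS dimension at most $d$, with $K$ labels and a domain of $dm$ points, and a target $h\in\CH$ with the following property. Every regularizer of depth $R$, with ties broken uniformly at random, has transductive error at least $1/2$ on the whole domain. It also has expected error at least $1/4$ under the uniform distribution when given at most $dm/2$ i.i.d.\ examples.
\end{theorem}

\begin{proofsketch}
Start with $h$ and one neighbor of $h$ in each coordinate. Attach new hypotheses with fresh labels until all the old version spaces have the same statistics. If the numbers attached depend linearly on the old statistics, then $r+1$ rounds on the padded class reveal no more than $r$ rounds on the original. After $R$ paddings, $h$ is tied with each of its original neighbors. The full proof is in Appendix~\ref{app:lower}.
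\end{proofsketch}

\begin{corollary}\label{cor:single}
For every function $R(\cdot)$, there is a class of DS dimension 1 with countably many labels that is not learned, in either the transductive or the PAC model, by any regularizer having depth $R(n)$ on samples of $n$ points.
\end{corollary}

The next result allows the learner unlimited computation, including arbitrary use of the labels that it has seen.

\begin{theorem}\label{thm:oracle}
Let $d,m,R,q\ge1$ and $\log K\ge15\log(qm+1)\binom{m+R}{R}$. Consider any randomized learner that accesses the class only through $q$ queries to its depth-$R$ oracle. There is a class of DS dimension at most $d$, with $K$ labels, on which it has transductive error at least $1/2$ for a sample of $dm$ points.
\end{theorem}

We prove this in Appendix~\ref{app:oracle}, by showing that the oracle is unlikely ever to display the correct label.

\subsection{Deterministic Learning by Runoff}\label{sec:runoff}

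Fix $n\ge d\ge1$, $m\ge0$ and $R\ge1$, and let $V=\CH|_S$. Define
\[ B(a,r)=\binom nd\,2^{\,d\binom{a+r}{r}}. \]
The following procedure writes a string of bits for each $h\in V$. It maintains a set $\Lambda$, initially $V$, and counters $(a,r)$, initially $(m,R)$. To \textbf{fix} a set of coordinates $T$ is to replace $\Lambda$ by $\Lambda[h_T]$.

\begin{enumerate}
\item While $a\ge1$ and $r\ge2$, make a pass through the sets $T\subseteq[n]$ of size $d$ in lexicographic order. Write 0 for each $T$ with $|\Lambda[h_T]|>B(a-1,r)$.
\begin{itemize}
\item At the first $T$ that fails this test, write 1, fix $T$, decrease $a$ by one, and end the pass.
\item If no $T$ fails, \textbf{prune}: keep only those $g\in\Lambda$ with $|\Lambda[g_T]|>B(a-1,r)$ for all $T$ of size $d$. Then decrease $r$ by one.
\end{itemize}
\item Next, make passes through $T=\{1\},\dots,\{n\}$, writing 0 when $|\Lambda[h_T]|>|\Lambda|/2$. At the first failure, write 1, fix $T$, and start a new pass. Stop after a pass with no failure.
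\end{enumerate}

The \textbf{runoff regularizer} is $\psi(h)=\sum_t c_t2^{-t}$, where $c_1c_2\cdots$ is the string written for $h$. It does not depend on which point is the test point.

\begin{theorem}\label{thm:runoff}
Let $\CH$ have DS dimension at most $d$, and suppose that $\binom{m+R}{R}\ge\log K$. The runoff regularizer has depth $R$, and every learner that it induces has transductive error at most
\[ \frac{d(m+1)+\log\binom nd}{n}. \]
\end{theorem}

\begin{proofsketch}
Lemma~\ref{lem:sauer}(b) and Pascal's rule maintain $|\Lambda|\le B(a,r)$, which bounds the number of coordinates fixed for $h$. If $i$ is never fixed for $h$, then every $i$-neighbor of $h$ writes a lexicographically larger string. See Appendix~\ref{app:runoff}.
\end{proofsketch}

Let $N(d,K,R)$ be the least $N$ such that every class with $K$ labels and DS dimension at most $d$ has a regularizer of depth $R$ whose induced learners have transductive error at most $1/4$ whenever $n\ge N$. Since $\log\binom nd\le d\log(en/d)$, Theorems~\ref{thm:lower} and~\ref{thm:runoff} give the following.

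\begin{corollary}
For all $d,m,R\ge1$,
\begin{align*}
\log K\le\tbinom{m+R}{R}\quad&\Longrightarrow\quad N(d,K,R)=O(dm),\\
\log K\ge12\log(m+1)\tbinom{m+R}{R}\quad&\Longrightarrow\quad N(d,K,R)>dm.
\end{align*}
\end{corollary}

The table in the introduction follows from the bounds $(u/v)^v\le\binom uv\le(eu/v)^v$.

\subsection{Randomized Learning with an NP Oracle}\label{sec:np}

Suppose now that $\CH=\{C(w,\cdot)\}_w$ for a Boolean circuit $C$ with $b\ge2$ output bits, so that $K=2^b$. The runoff regularizer examines $\binom nd$ sets of coordinates and nests $R$ exact counts, so it cannot be run as it stands. We use single coordinates instead, and we prune in a way that keeps membership in $\Lambda$ an $\NP$ property.

\begin{theorem}\label{thm:np}
There is a randomized learner with an $\NP$ oracle that takes $C$ and an integer $\rho\ge2$ and has the following guarantee. Let $R=\lceil\log b/\log\rho\rceil$, and let $\CH$ have Natarajan dimension at most $d$, with $d\ge1$. On $n\ge2$ points, the learner runs in time $n^{O(R)}\poly(|C|)$ and has transductive error
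\[ O\!\left(\frac{d\,(\rho R+\log n)}{n}\right). \]
In particular, for fixed $\gamma\in(0,1)$, the choice $\rho=\lceil n^\gamma\rceil$ gives polynomial time and error $O_\gamma(d\log\log K/n^{1-\gamma})$. The choice $\rho=2$ gives quasi-polynomial time and error $O(d(\log\log K+\log n)/n)$.
\end{theorem}

We represent each set $\Lambda\subseteq\CY^n$ by a nondeterministic circuit. With an $\NP$ oracle, one can compute an estimate $\est(\Lambda)\in[|\Lambda|/2,2|\Lambda|]$ with probability $1-\eta$, in time polynomial in the circuit size and $\log(1/\eta)$ \citep{Sto83}. The usual hashing proof applies to nondeterministic circuits, since it only asks whether a Cartesian power of $\Lambda$ contains a string with a given hash value.

We first describe a \textbf{full run}, which knows the whole target $h\in V=\CH|_S$. Let
\[ \theta_r=\rho^{R-r}+3\lceil\log n\rceil+4, \]
start with $\Lambda=V$, and write $\Lambda[h_j]$ for $\Lambda[h_{\{j\}}]$.

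\begin{enumerate}
\item For $r=1,\dots,R-1$:
\begin{enumerate}
\item Estimate $|\Lambda|$, and $|\Lambda[h_j]|$ for each unmarked coordinate $j$. If some such $j$ has $\est(\Lambda[h_j])\le2^{-\theta_r}\est(\Lambda)$, then \textbf{mark} the least one, replace $\Lambda$ by $\Lambda[h_j]$, and repeat this step.
\item Let $k=\max\{0,\lfloor\log\est(\Lambda)\rfloor-2\theta_r\}$. Draw a uniformly random affine map $\phi:\mathbb F_2^{nb}\to\mathbb F_2^k$, and let $Z=\{z\in\Lambda:\phi(z)=0\}$. Replace $\Lambda$ by
\[ \{g\in V:\text{ for every } j\in[n]\text{ there is }z\in Z\text{ with }z_j=g_j\}. \]
\end{enumerate}
\item For $j=1,\dots,n$, guess $h_j$ as follows. For each of its $b$ bits, split $\Lambda$ according to that bit, and choose the value whose part has the larger estimate. Mark $j$ if the guess is wrong. In either case, replace $\Lambda$ by $\Lambda[h_j]$.
\end{enumerate}

The learner with test index $i$ follows the same steps, except that it skips $j=i$ in Step 1(a). When Step 2 reaches $j=i$, it outputs its guess and halts. It therefore never uses $h_i$.

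\begin{proofsketch}
The learner is correct whenever the full run leaves $i$ unmarked. After round $r$, each coordinate has $2^{O(\theta_r)}$ labels left, so $\log|\Lambda|=O(d\theta_r)$. Each mark in the next round lowers $\log|\Lambda|$ by about $\theta_r/\rho$ or more, so that round makes $O(d\rho)$ marks. Each round enlarges the circuit for $\Lambda$ by a factor $O(n)$. See Appendix~\ref{app:np}.
\end{proofsketch}

\section{PAC and Agnostic Learning}

Boosting and sample compression carry Theorem~\ref{thm:np} to the PAC model, as in \citet{DMY16}. Below, $\widetilde O$ hides factors polylogarithmic in its argument and in $1/\delta$.

\begin{theorem}\label{thm:pac}
Fix $\gamma>0$. There is a randomized learner that takes a circuit $C$ for $\CH$, an upper bound $d\ge1$ on its Natarajan dimension, and $\epsilon,\delta\in(0,1)$. With probability $1-\delta$, its error exceeds that of the best hypothesis in $\CH$ by at most $\epsilon$. It uses
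\[ \widetilde O\!\left(\frac{(d\log\log K)^{1+\gamma}}{\epsilon}\right)\quad\text{and}\quad\widetilde O\!\left(\frac{(d\log\log K)^{1+\gamma}}{\epsilon^2}\right) \]
i.i.d.\ examples in the realizable and agnostic cases, respectively. Training and prediction take time $\poly(|C|,d,1/\epsilon,\log(1/\delta))$ with an $\NP$ oracle.
\end{theorem}

The proof is in Appendix~\ref{app:pac}. Every class of Natarajan dimension $d\ge2$ needs $\Omega(d/\epsilon)$ and $\Omega(d/\epsilon^2)$ examples in the two cases \citep{DSBS15}. The learner is thus nearly optimal class by class.

\begin{remark}
If $\NP=\RP$, then the oracle can be simulated in randomized polynomial time. The converse holds by a decoding argument of the kind used by \citet{BKST25}. Let $\varphi$ be a formula with a unique satisfying assignment $w^*$, and set $C(w,x)=\varphi(w)\langle w,x\rangle\bmod2$. This class has at most two members, so an oracle-free learner as in Theorem~\ref{thm:pac} would reach error $1/10$ from $O(1)$ uniform examples. Try all labelings of these examples. For the predictor $f$ obtained from the correct labeling, $w^*_j$ is the majority value of $f(x)\oplus f(x\oplus e_j)$, where $e_j$ is the $j$th unit vector. We can therefore find $w^*$, and $\NP=\RP$ follows from \citet{VV86}.
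\end{remark}

\section{Conclusion}

Nearly optimal multiclass learning reduces to $\NP$, as binary learning does. Unlike binary learning, it has no universal rule of bounded depth, and the runoff regularizer attains nearly the best exchange between depth and data. Two gaps remain. Our polynomial-time learner loses a factor $(d\log\log K)^\gamma$ relative to the quasi-polynomial one. Also, our lower bounds concern nested aggregation over version spaces. They do not cover general $\NP$ queries, which can read the bits of a label and compare many hypotheses at once. We do not know whether a polynomial-time learner with an $\NP$ oracle can have sample complexity independent of $K$.

\appendix

\section{Padding a Class}\label{app:padding}

This appendix develops the construction behind the lower bounds. Throughout, $W\subseteq\CY^m$ is finite and nonempty, and labels in different coordinates are regarded as distinct.

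\subsection{Faces and Colors}

A \textbf{face} of $W$ of \textbf{type} $T\subseteq[m]$ is an element of $W|_T$. We write $\tau\ge\sigma$, and say that $\tau$ is \textbf{above} $\sigma$, if $\sigma$ is a restriction of $\tau$. For $\sigma$ of type $T$ and $U\supseteq T$, let $f_U(\sigma)$ count the faces of type $U$ above $\sigma$, and let $f(\sigma)=(f_U(\sigma))_{U\supseteq T}$. Note that $f_T(\sigma)=1$, and that
\begin{equation}\label{eq:double}
\sum_{\beta\ge\sigma\text{ of type }B}f_U(\beta)=f_U(\sigma)\qquad\text{whenever }T\subseteq B\subseteq U.
\end{equation}

We extend profiles to faces. The \textbf{color} $\kappa_0(\sigma)$ is the type $T$ of $\sigma$. Let $\up_r(\sigma)$ be the multiset of colors $\kappa_r(\tau)$ over all faces $\tau\ge\sigma$, and set
\[ \kappa_{r+1}(\sigma)=\big(T,\ (\up_r(\sigma_{T'}))_{T'\subseteq T}\big). \]
Thus $\up_0(\sigma)$ carries the same information as $f(\sigma)$. The color $\kappa_r(\sigma)$ determines $\kappa_r$ of every restriction of $\sigma$. Moreover, $\kappa_{r+1}(\sigma)$ determines $\kappa_r(\sigma)$, which is the only color of type $T$ in $\up_r(\sigma)$.

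We regard the product $W^d$ as a class on $d$ disjoint blocks of $m$ points. For a sequence $S$ of these points, an element of $W^d|_S$ is a tuple of $d$ faces, whose types are the sets of points that $S$ visits in each block.

\begin{lemma}\label{lem:product}
For every $S$ and $r$, the profile $\chi_r$ of an element of $W^d|_S$ is determined by the colors $\kappa_r$ of its $d$ faces.
\end{lemma}
\begin{proof}
We induct on $r$, the case $r=0$ being trivial. A version space containing the element is a product over blocks. Each factor consists of all faces of a given type above a restriction of one of the element's faces. The multiset of colors $\kappa_r$ in that factor is recorded in the color $\kappa_{r+1}$ of that face. By induction, these multisets determine the multiset of profiles $\chi_r$ in the version space.
\end{proof}

Call $W$ \textbf{tree-like} if it can be ordered so that the following holds for each $g$ after the first. If $J(g)$ is the set of coordinates where $g$ uses a label that appeared earlier, then $g_{J(g)}$ is a restriction of a single earlier hypothesis.

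\begin{lemma}\label{lem:tree}
If $W$ is tree-like, then $W^d$ has DS dimension at most $d$.
\end{lemma}
\begin{proof}
View the projection of $W$ to two coordinates as a bipartite graph on labels. In the given order, each new edge has a new endpoint, so the graph is a forest. A pseudo-cube on more than $d$ points would have two points in one block. Its projection to them would be a finite subgraph of this forest with minimum degree at least 2, which is impossible.
\end{proof}

\subsection{The Construction}

Let $\beta$ be a face of type $B\ne[m]$, and let $B\subsetneq J\subseteq[m]$. A \textbf{gadget} with \textbf{base} $\beta$ and \textbf{kind} $J$ consists of two hypotheses that equal $\beta$ on $B$, use fresh labels elsewhere, and agree with each other exactly on $J$. When $J=[m]$, the two coincide. Fresh labels occur nowhere outside their gadget. Attaching a gadget keeps a class tree-like. For each type $U\not\subseteq B$ it creates $2-[U\subseteq J]$ new faces, and it creates no others.

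\begin{lemma}\label{lem:pad}
Let $W$ be tree-like. One can attach $N_J(\beta)$ gadgets of each kind $J$ at each face $\beta$ of $W$ so that the resulting class $W^+$ has the following properties.
\begin{enumerate}
\item For a face $\sigma$ of $W$, the number of faces of $W^+$ of each type above $\sigma$ depends only on the type of $\sigma$.
\item $N_J(\beta)$ is a linear function of $f(\beta)$, computed in $W$, with coefficients that depend only on $J$ and the type of $\beta$.
\item $N_J(\beta)\le3N_J(\beta')$ whenever $\beta$ and $\beta'$ have the same type.
\item Let $z_k$ and $z_k^+$ be the largest sizes of a version space with $k$ unlabeled coordinates in $W$ and $W^+$, respectively. Then for $1\le k\le m$,
\[ z_k^+\le13k\cdot\min\{2^k,|W|\}\cdot z_k\,z^+_{k-1}. \]
\end{enumerate}
\end{lemma}
\begin{proof}
Call the faces of $W$ old. We treat the types $T\ne[m]$ in order of decreasing size. A gadget creates faces above an old face $\sigma$ only if its base is above $\sigma$. Hence the faces above $\sigma$ do not change once the type of $\sigma$ has been treated.

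Consider the turn of $T$, and let $W'$ be the current class. For an old face $\sigma$ of type $T$, let $F(\sigma)=(F_U(\sigma))_{U\supsetneq T}$ count the faces of $W'$ above $\sigma$ by type. A gadget of kind $J$ at $\sigma$ adds to $F(\sigma)$ the vector
\[ v_J=(2-[U\subseteq J])_{U\supsetneq T}. \]
The vectors $v_J$, for $J\supsetneq T$, form a basis. Indeed, $v_{[m]}$ is the all-ones vector, and the vectors $2v_{[m]}-v_J=([U\subseteq J])_U$ form a unitriangular matrix. Write $F(\sigma)=\sum_Jx_J(\sigma)v_J$.

We claim that $x(\sigma)$ is an integer vector with $\|x(\sigma)\|_1\le2|W'[\sigma]|$. List $W'[\sigma]$ in the tree-like order. The first member contributes $v_{[m]}$ to $F(\sigma)$. Each later member $g$ has $J(g)\supseteq T$, and it contributes a new face of type $U$ exactly when $U\not\subseteq J(g)$. Its contribution is therefore $v_{[m]}$ if $J(g)=T$, and $v_{J(g)}-v_{[m]}$ otherwise. This proves the claim.

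Let $M_J=2\max_\sigma|x_J(\sigma)|$, the maximum being over old faces of type $T$, and set
\[ N_J(\sigma)=M_J-x_J(\sigma). \]
These are integers in $[M_J/2,3M_J/2]$, which gives (3). The counts above $\sigma$ become $\sum_JM_Jv_J$, which gives (1).

For (2), observe that
\[ F_U(\sigma)=f_U(\sigma)+\sum_{\substack{B\supsetneq T\\ U\not\subseteq B}}\ \sum_{J\supsetneq B}\big(2-[U\subseteq J]\big)\sum_{\substack{\text{old }\beta\ge\sigma\\ \text{of type }B}}N_J(\beta). \]
By (2) for larger types and by \eqref{eq:double}, this is linear in $f(\sigma)$. Hence so is $x_J(\sigma)$, and so is $N_J(\sigma)=M_Jf_T(\sigma)-x_J(\sigma)$.

For (4), let $k=m-|T|$. Every member of $W'[\sigma]$ lies above an old face that extends $\sigma$ by one coordinate. There are at most $kz_k$ such faces, so $|W'[\sigma]|\le y$, where $y=kz_kz^+_{k-1}$. There are at most $2^k$ kinds and at most $|W|$ old faces of type $T$. The bound on $\|x(\sigma)\|_1$ thus gives $\sum_JM_J\le4cy$, where $c=\min\{2^k,|W|\}$. At most $6cy$ gadgets are attached at $\sigma$, so $|W^+[\sigma]|\le13cy$. A face that is not old lies in at most two hypotheses, and it satisfies the bound as well.
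\end{proof}

\begin{lemma}\label{lem:size}
Let $W_1$ be tree-like, with $\log z_k\le\lambda k$ for all $k$, and let $W_{r+1}=W_r^+$. Then $\log|W_R|\le(\lambda+5)\binom{m+R}{R}$.
\end{lemma}
\begin{proof}
Let $\ell(k,r)=\log z_k+5(k+1)$, with $z_k$ computed in $W_r$. Since $\log(13k2^k)\le5k$ for $k\ge1$, Lemma~\ref{lem:pad}(4) gives
\[ \ell(k,r+1)\le\ell(k,r)+\ell(k-1,r+1). \]
Also $\ell(0,r)=5$ and $\ell(k,1)\le(\lambda+5)(k+1)$. Pascal's rule now yields $\ell(k,r)\le(\lambda+5)\binom{k+r}{r}$. Take $k=m$.
\end{proof}

\subsection{Padding Hides One Level of Depth}

Write $\kappa_r,\up_r$ for colors in $W$, and $\kappa_r^+,\up_r^+$ for colors in $W^+$. A new face $\tau$ of $W^+$ contains a fresh label, so it belongs to a unique gadget. Its \textbf{position} $p$ in that gadget consists of its type and, if the two hypotheses differ on that type, the one that it restricts. Define
\[ \key_r(\tau)=\begin{cases}\kappa_r(\tau)&\text{if $\tau$ is old},\\ (\kappa_r(\beta),J,p)&\text{if $\tau$ has position $p$ in a gadget with base $\beta$ and kind $J$.}\end{cases} \]

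\begin{lemma}\label{lem:hide}
For all $r\ge0$, $\key_r(\tau)$ determines $\kappa^+_{r+1}(\tau)$. In particular, old faces with the same color $\kappa_r$ have the same color $\kappa^+_{r+1}$.
\end{lemma}
\begin{proof}
The key of a face determines the keys of its restrictions. It thus suffices to show that $\key_r(\tau)$ determines $\up^+_r(\tau)$. We induct on $r$.

For $r=0$ and $\tau$ old, this is Lemma~\ref{lem:pad}(1). For $r=0$ and $\tau$ new, all faces above $\tau$ lie in its gadget, and the key determines their types.

Let $r\ge1$. By induction, $\key_{r-1}$ determines $\kappa_r^+$. So it suffices to determine the multiset of $\key_{r-1}$ over the faces above $\tau$. If $\tau$ is new, these faces lie in its gadget, and their keys can be read from $\key_r(\tau)$.

Now let $\tau$ be old. The old faces above it contribute $\up_{r-1}(\tau)$, which is part of $\kappa_r(\tau)$. The number of new faces above $\tau$ with key $(c,J,p)$ is zero unless the type of $p$ contains that of $\tau$. In the latter case it is
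\[ \sum_{\text{old }\beta\ge\tau,\ \kappa_{r-1}(\beta)=c}N_J(\beta). \]
If $r\ge2$, then $c$ determines $f(\beta)$ and hence $N_J(\beta)$, while $\up_{r-1}(\tau)$ gives the number of terms. If $r=1$, then $c$ is just a type, and the sum is a linear function of $f(\tau)$ by Lemma~\ref{lem:pad}(2) and \eqref{eq:double}. In both cases $\kappa_r(\tau)$ determines the sum.
\end{proof}

\section{Omitted Proofs}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:single}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $W_0\subseteq\CY^m$ consist of a vector $u$ and one $i$-neighbor of $u$ for each $i\in[m]$. This class is tree-like. Let $W_{r+1}=W_r^+$, and take $\CH=W_R^d$ and $h=(u,\dots,u)$. By Lemma~\ref{lem:tree}, $\CH$ has DS dimension at most $d$.

As $|W_0|=m+1$, Lemma~\ref{lem:pad}(4) shows that $W_1$ satisfies the hypothesis of Lemma~\ref{lem:size} with $\lambda=\log(13m(m+1)^2)$. We have $\lambda+5\le12\log(m+1)$, and so $|W_R|\le K$. The labels in each coordinate can therefore be renamed to lie in $[K]$.

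All members of $W_0$ have the same color $\kappa_0$. Applying Lemma~\ref{lem:hide} $R$ times, we find that they have the same color $\kappa_R$ in $W_R$. Now take any point $x$, and let $h^x\in W_0^d$ differ from $h$ exactly at $x$. By Lemma~\ref{lem:product}, $h|_S$ and $h^x|_S$ have the same profile $\chi_R$ for every $S$.

Suppose that the test point $x$ does not occur among the training points. Then $h|_S$ and $h^x|_S$ both fit the training labels and have the same value of $\psi$. Since $h|_S$ is the only consistent labeling that is correct at $x$, the learner errs with probability at least $1/2$. The supposition always holds when $S$ lists the whole domain. It holds with probability at least $1/2$ for a uniform test point and at most $dm/2$ training points.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
For each $m$, take the class above with $d=1$ and depth $\max\{1,R(1),\dots,R(m)\}$. Place these classes on disjoint blocks of points, extend each hypothesis by a new label $*$ outside its own block, and take the union. The projection to two points of one block is a forest together with the edge $(*,*)$. The projection to two points of different blocks is a double star. Hence the DS dimension is 1.

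On a sample from one block, the other blocks add only the labeling $(*,\dots,*)$. Among the version spaces that contain an original labeling, this affects only the one with $T=\emptyset$, which is common to all. By induction on the depth, equal profiles remain equal. The errors in Theorem~\ref{thm:lower} therefore occur at arbitrarily large sample sizes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

Suppose that some labels of $W$ are declared \textbf{secret} and the rest \textbf{public}. A face is secret if it contains a secret label, and public otherwise. Call $W$ \textbf{$(r,\eta)$-opaque} if, for every public face $\sigma$ and every color $c$, at most an $\eta$ fraction of the faces $\tau\ge\sigma$ with $\kappa_r(\tau)=c$ are secret. In $W^+$, declare the fresh labels of a gadget secret exactly when its base is secret.

\begin{lemma}\label{lem:opaque}
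If $W$ is $(r,\eta)$-opaque, then $W^+$ is $(r+1,3\eta)$-opaque. If $r\ge1$, it is $(r+1,\eta)$-opaque.
\end{lemma}
\begin{proof}
Let $\sigma$ be a public face of $W^+$. If $\sigma$ is new, then its gadget has a public base, and all faces above $\sigma$ are public. Suppose that $\sigma$ is old. By Lemma~\ref{lem:hide}, it suffices to bound the secret fraction among the faces above $\sigma$ with a given value of $\key_r$. For old faces, the bound is the hypothesis. If there are new faces above $\sigma$ with key $(c,J,p)$, then each old $\beta\ge\sigma$ with $\kappa_r(\beta)=c$ supplies $N_J(\beta)$ of them, and these are secret exactly when $\beta$ is. By Lemma~\ref{lem:pad}, the multiplicities $N_J(\beta)$ are within a factor 3 of each other, and they are equal when $r\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $L=16qm$. Let $W_1$ consist of a vector $u\in\CY^m$ and, for each $T\subsetneq[m]$, of $L^{m-|T|}$ hypotheses that equal $u$ on $T$ and have fresh labels elsewhere. We say that these are attached at $T$, and that $u$ is attached at $[m]$. The class is tree-like, with $z_k\le(L+1)^k$. Let $W_{r+1}=W_r^+$ and $\lambda=\log(L+1)$. By Lemma~\ref{lem:size},
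\[ \log\big((L+1)|W_R|\big)\le(2\lambda+5)\tbinom{m+R}{R}\le15\log(qm+1)\tbinom{m+R}{R}\le\log K. \]
Obtain $\CH$ from $W_R^d$ by naming the labels of each coordinate through an independent, uniformly random injection into $[K]$. The target is $(u,\dots,u)$. It suffices to show that the learner succeeds with probability at most $1/2$ at each test point, on average over the names.

Fix a test point, and let $i\in[m]$ be its position in its block. All labels of the other blocks are public. In this block, the secret labels of $W_1$ are $u_i$ and the fresh labels of hypotheses attached at sets containing $i$. All training labels are then public.

We check that $W_1$ is $(0,2m/L)$-opaque. A public face with a fresh label lies in one hypothesis, which is public. Any other public face is $u_T$ with $i\notin T$. Put $k=m-|T|$. For each type $U\supsetneq T$, there are at least $L^k$ public faces of type $U$ above $u_T$. The secret ones come from hypotheses attached at proper supersets of $T$, so they number at most $(L+1)^k-L^k\le(2m/L)L^k$. This proves opacity, and by Lemma~\ref{lem:opaque}, $W_R$ is $(R-1,6m/L)$-opaque.

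Consider a query whose labeling $\sigma$ uses only public labels. Partition its version space according to the colors $\kappa_{R-1}$ of the $d$ faces. Each part is a product over blocks, and the weight is constant on it by Lemma~\ref{lem:product}. Hence the hypothesis returned contains a secret label with probability at most $6m/L$.

Now condition on the names of all public labels, and simulate the learner as follows. Answer with total weight zero if a query uses a name that belongs to no public label. Otherwise answer correctly, but abort if the hypothesis drawn contains a secret label. The simulation aborts with probability at most $6qm/L$, and it is independent of the names of the secret labels.

The simulated queries and the final prediction mention at most $qm+1$ names in the block of the test point. Each is the name of a secret label with probability at most $|W_R|/(K-|W_R|)\le1/L$. If none of them is, and there is no abort, then the real run coincides with the simulation and its prediction is wrong. The success probability is thus at most $(7qm+1)/L\le1/2$.
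\end{proof}

\subsection{Proof of Theorem~\ref{thm:runoff}}\label{app:runoff}

\begin{proof}
\textbf{Few coordinates are fixed.} Clearly $h\in\Lambda$ throughout. We claim that $|\Lambda|\le B(a,r)$ during Step 1. Initially, Lemma~\ref{lem:sauer}(b) gives $|V|\le\binom ndK^d\le B(m,R)$. Fixing a set preserves the claim, by the test that triggered it. Suppose that we prune $\Lambda$ to $\Lambda'$. For each $T$ of size $d$, every element of $\Lambda'|_T$ has more than $B(a-1,r)$ extensions in $\Lambda$. Lemma~\ref{lem:sauer}(b) and Pascal's rule then give
\[ |\Lambda'|\le\binom nd\frac{B(a,r)}{B(a-1,r)}=B(a,r-1). \]
When Step 1 ends, it has fixed at most $d(m-a)$ coordinates, and either $a=0$ or $r=1$. In both cases $\binom{a+r}{r}=a+1$. Each coordinate fixed in Step 2 at least halves $\Lambda$, so that step fixes at most $\log\binom nd+d(a+1)$ coordinates. The total is at most $d(m+1)+\log\binom nd$.

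\textbf{The other coordinates are predicted correctly.} Suppose that $i$ is never fixed for $h$, and let $g\in V$ be an $i$-neighbor of $h$. Run the procedure for $h$ and $g$ side by side. As long as they write the same bits, they perform the same steps and hold the same set $\Lambda$, because each set that is fixed avoids $i$. They cannot agree to the end, since the last pass would then show that $h_i$ and $g_i$ each occur in more than half of $\Lambda$. At the first disagreement, the set being tested contains $i$. There $h$ writes 0, as $i$ is never fixed for $h$, and so $g$ writes 1. Both strings are finite, so $\psi(h)<\psi(g)$. Thus $h$ is the unique minimizer of $\psi$ on $V[h_{-i}]$, and the error bound follows.

\textbf{The depth is $R$.} A \emph{course} is a sequence of moves of the procedure, each of the form ``fix $T$'' or ``prune.'' It determines the counters and the set $F$ of coordinates fixed so far. For a course $\pi$ and any $g\in V$, let $\Lambda(\pi,g)$ be the set obtained by making these moves with the labels of $g$, whatever the outcomes of its tests. Say that $g$ \emph{survives} $\pi$ if $g\in\Lambda(\pi,g)$. The set $\Lambda(\pi,g)$ depends on $g$ only through $g_F$, so
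\[ \Lambda(\pi,g)[g_T]=\{g'\in V[g_{F\cup T}]: g'\text{ survives }\pi\}\qquad\text{for all }T\subseteq[n]. \]
Hence, if surviving $\pi$ is a property of depth $p$, the sizes of all these sets are functions of $g$ of depth $p+1$. A fixing move does not change who survives. Surviving a further pruning move is decided by these sizes and by survival of $\pi$. By induction, surviving a course with $p$ prunings has depth $p$. The procedure prunes at most $R-1$ times, so every test that it performs is a function of $\chi_R(h)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:np}}\label{app:np}

\begin{proof}
\textbf{Running time.} The set $V$ has a nondeterministic circuit of size $\poly(n,|C|)$, which guesses $w$ and checks that $C(w,x_j)=g_j$ for all $j$. Restricting a coordinate or imposing $\phi(z)=0$ adds $\poly(n,b)$ gates. The set defined in Step 1(b) is recognized using one circuit for $V$ and $n$ copies of the circuit for $Z$. All circuits therefore have size at most $(2n)^R\poly(n,|C|)$. Step 1(a) marks each coordinate at most once, so there are $\poly(n,b)$ estimates in total. We compute them so that, with probability $1-1/n$, all are within a factor 2. The time bound follows. For $\rho=\lceil n^\gamma\rceil$ we have $n^R\le n\,b^{1/\gamma}$, which is polynomial.

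\textbf{Reduction to the full run.} Give separate random coins to each hash function and each potential estimate, and use the same coins for the learner and the full run. If the full run never marks $i$, then skipping $i$ in Step 1(a) changes nothing, and the guess for $h_i$ in Step 2 is correct. The transductive error is thus at most $1/n$ times the expected number of coordinates marked in the full run. We may assume that $R\le n$, as the claimed bound is trivial otherwise.

\textbf{One round.} We show that, outside an event of probability $2/n$,
\begin{equation}\label{eq:inv}
h\in\Lambda\quad\text{and}\quad\log|\Lambda|\le7d\theta_r\qquad\text{after round }r,\text{ for }r=0,\dots,R-1.
\end{equation}
For $r=0$, Lemma~\ref{lem:sauer}(a) gives $\log|V|\le d\log n+2db\le7d\theta_0$.

Suppose that \eqref{eq:inv} holds for $r-1$ and that the estimates of round $r$ are accurate. Write $\theta=\theta_r$. Each mark in Step 1(a) lowers $\log|\Lambda|$ by at least $\theta-2\ge\theta/2$, and $h$ stays in $\Lambda$. Since $\theta_{r-1}\le\rho\theta$, the round makes at most $14d\rho$ marks. When Step 1(a) ends,
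\[ |\Lambda[h_j]|\ge2^{-\theta-2}|\Lambda|\qquad\text{for every }j. \]
For unmarked $j$ this follows from the test. For marked $j$ we have $\Lambda[h_j]=\Lambda$, a property that Step 1(b) preserves.

We claim that, with probability at least $1-1/n^2$ over $\phi$, the set $Z$ meets every $\Lambda[h_j]$ and has size at most $2^{3\theta}$. If $k=0$, then $Z=\Lambda$ and $|\Lambda|\le2^{2\theta+2}$, so this is certain. Otherwise,
\[ 2^{2\theta-1}\le2^{-k}|\Lambda|\le2^{2\theta+2}. \]
The events $\phi(z)=0$ are pairwise independent and have probability $2^{-k}$. Hence $|Z\cap\Lambda[h_j]|$ has mean at least $2^{\theta-3}$, and by Chebyshev's inequality it vanishes with probability at most $8\cdot2^{-\theta}$. By Markov's inequality, $|Z|>2^{3\theta}$ with probability at most $4\cdot2^{-\theta}$. As $2^\theta\ge16n^3$, a union bound proves the claim.

On this event, the new set $\Lambda$ contains $h$ and uses at most $2^{3\theta}$ labels in each coordinate. It is a subset of $V$, so Lemma~\ref{lem:sauer}(a) gives $\log|\Lambda|\le d\log n+6d\theta\le7d\theta$. A union bound over the rounds and the estimates establishes \eqref{eq:inv}.

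\textbf{The last step.} Suppose that the guess for $h_j$ is wrong. Then for some bit, the part of $\Lambda$ that agrees with $h_j$ is at most four times as large as the other part. Hence $|\Lambda[h_j]|\le\frac45|\Lambda|$. By \eqref{eq:inv}, Step 2 makes at most $7d\theta_{R-1}/\log(5/4)\le22d\theta_{R-1}$ marks.

At most $n$ coordinates are marked on the exceptional event. The expected number marked is therefore at most
\[ 14d\rho(R-1)+22d\big(\rho+3\lceil\log n\rceil+4\big)+2=O\big(d(\rho R+\log n)\big). \]
The two special cases follow from $R\le\lceil\log b\rceil=\lceil\log\log K\rceil$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pac}}\label{app:pac}

\begin{proof}
Apply Theorem~\ref{thm:np} with $\gamma/(1+\gamma)$ in place of $\gamma$. It gives a polynomial-time learner with transductive error at most $1/10$ on $n_0=O_\gamma((d\log\log K)^{1+\gamma})$ points. Given $n_0-1$ examples, define a predictor by inserting the test point at a random position and running this learner. We call the position and the learner's coins the \emph{seed}. By exchangeability, the predictor has expected error at most $1/10$ under any realizable distribution. By Markov's inequality, its error is at most $1/4$ with probability at least $3/5$.

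Now take $s\ge2$ i.i.d.\ examples. Use the $\NP$ oracle to find an empirical risk minimizer in $\CH$, and let $S^\circ$ be the examples that it labels correctly. If $S^\circ$ is empty, output a fixed constant predictor. Otherwise give each example of $S^\circ$ weight 1, and repeat the following $t=6\lceil\log s\rceil$ times.
\begin{enumerate}
\item Train on $n_0-1$ examples drawn according to the weights, with a new seed. Retry until the weighted error is at most $1/4$, allowing $A=O(\log(t/\delta))$ attempts.
\item Double the weight of each example that the resulting predictor misclassifies.
\end{enumerate}
With probability $1-\delta/3$, every round succeeds. The total weight is then at most $s(5/4)^t<2^{t/2}$. Hence each example of $S^\circ$ is misclassified in fewer than $t/2$ rounds, and the plurality vote of the $t$ predictors is correct on all of $S^\circ$. We output this vote. Its empirical error is at most that of any hypothesis in $\CH$.

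Draw all $tA$ seeds before seeing the data, and condition on them. The output is then described by at most $k=tn_0$ indices of training examples together with $t$ attempt numbers. There are at most $D=s^kA^t+1$ descriptions. For each fixed description, the predictor is independent of the examples that it does not name, and there are at least $s-k$ of these.

Assume that $s\ge2k$, and let $\Delta=(\ln D+\ln(3/\delta))/s$. In the realizable case, a union bound over descriptions shows that the error is $O(\Delta)$ with probability $1-\delta/3$. In the agnostic case, apply Hoeffding's inequality to each description and to a best hypothesis in $\CH$. The excess error is then $O(\sqrt\Delta+k/s)$ with probability $1-2\delta/3$. Since $\ln D=O(n_0\log^2s+t\log A)$, the stated sample sizes follow.
\end{proof}

\end{document}
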